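# Saturation of local sampling inequalities in generalized Besov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Sampling inequalities for the Besov spaces of an operator with Gaussian heat kernel bounds are known when the data fill the whole space. We ask what remains if the data fill only a subdomain. For spaces of finite measure, sufficiently high smoothness and subdomains with a measure density condition, we prove an $L^p$ sampling inequality of order $2/p+\alpha(1-1/p)$, where $\alpha$ is the Hölder exponent of the heat kernel. For each $\alpha\in(0,1]$, a weighted tree shows that no larger order holds uniformly over such subdomains. Our main result is that saturation also occurs for a cube in a flat torus of dimension $d\ge3$. For every $\gamma>0$ we construct a uniformly elliptic operator with measurable coefficients, equal to the Laplacian on the cube, for which no reconstruction method on dyadic grids has $L^p$ order better than $2/p+\gamma$, however large the smoothness. In contrast, the classical order holds on Lipschitz subdomains of the torus if $d\le2$ or if the coefficients are continuous.

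**Keywords** Sampling inequalities · Generalized Besov spaces · Reproducing kernels · Lower bounds · Unique continuation

**Mathematics Subject Classification** 41A17 · 41A25 · 41A40 · 35B60 · 46E22

## 1 Introduction

This article concerns the reconstruction of a function from samples that cover only part of its domain. The setting is that of Griebel, Rieger and Zwicknagl [9], which builds on [4]. A metric measure space $(M,\rho,\mu)$ of doubling dimension $d$ carries a self-adjoint operator $\mathcal D$ whose heat kernel satisfies Gaussian bounds and is Hölder continuous with exponent $\alpha$. Smoothness is measured in the Besov spaces $\mathcal B^\sigma_{r,q}=\mathcal B^\sigma_{r,q}(M;\mathcal D)$ given by the spectral calculus of $\mathcal D$. Throughout, we assume $\mu(M)<\infty$.

For $\sigma>d/2$, the space $\mathcal B^\sigma_{2,2}$ has a reproducing kernel $K^{(\sigma)}$. The error analysis of the associated methods rests on the sampling inequality [9, Theorem 6]

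$$\|f\|_{L^\infty(M)}\le C\Big(h_{X,M}^{\sigma-d/r}\|f\|_{\mathcal B^\sigma_{r,q}}+\|f\|_{\ell^\infty(X)}\Big),\qquad h_{X,\Omega}:=\sup_{y\in\Omega}\min_{x\in X}\rho(x,y),\tag{1}$$

which holds for $\sigma>d/r$ and finite sets $X$ with small fill distance $h_{X,M}$.

In (1), the points have to fill all of $M$. In practice, one often takes the kernel of a large space and uses it on the subdomain $\Omega$ where data are available. We say that a *local sampling inequality of order $\tau$* holds if there are $C,h_0>0$ such that

$$\|f\|_{L^p(\Omega)}\le C\Big(h^{\tau}\|f\|_{\mathcal B^\sigma_{r,q}}+\|f\|_{\ell^\infty(X)}\Big)\tag{2}$$

for all $f\in\mathcal B^\sigma_{r,q}$ and all finite $X\subset\Omega$ with $h:=h_{X,\Omega}\le h_0$. For $r=q=2$, the argument of [9, Theorem 8] then bounds the error of spline smoothing with parameter $\lambda$ by $C(h^\tau+\sqrt\lambda)\|f\|_{\mathcal B^\sigma_{2,2}}$. For classical Sobolev spaces on Lipschitz domains, (2) holds with

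$$\tau=\sigma-d(1/r-1/p)_+,\tag{3}$$

see [2,15,21], and [10] for a zeros lemma on subdomains of smooth manifolds. It is natural to expect that (1) can be improved in the same way. We show that it cannot, and we determine what holds instead.

First, if $\sigma>2+d/r$ and $\Omega$ satisfies a measure density condition, then (2) always holds with

$$\tau=\frac2p+\alpha\Big(1-\frac1p\Big),\tag{4}$$

see Theorem 1. This order does not grow with $\sigma$. For each $\alpha\in(0,1]$, it is the best one that holds uniformly over all such subdomains of a suitable weighted tree, see Proposition 1.

One might blame this on the branching of the tree. Our main result, Theorem 2, shows that saturation also occurs in Euclidean geometry. Let $\Omega$ be the unit cube in a flat torus of dimension $d\ge3$, and let $\gamma>0$. We construct $\mathcal D=-\operatorname{div}(A\nabla\cdot)$, with $A$ measurable, uniformly elliptic and *equal to the identity on $\Omega$*, such that (2) fails for all $\tau>2/p+\gamma$ and all $\sigma,p,q,r$. The lower bound applies to every reconstruction method that samples on the dyadic grids. Thus, for $\sigma>2+d/r$, the largest order valid on the cube for all elliptic operators is exactly $2/p$. In the maximum norm, the order $\sigma-d/r$ of (1) can become arbitrarily small, solely because of the coefficients outside $\Omega$.

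Finally, both the dimension and the roughness in this example are necessary. If $d\le2$, or if $A$ is continuous, then (2) holds on Lipschitz subdomains of the torus with the classical order (3), for every $\sigma>d/r$, see Theorem 3.

The closest earlier result for measurable coefficients that we know of, besides (1), is the higher order Poincaré inequality of Owhadi, Zhang and Berlyand [16, Theorem 3.3]. It also assumes that the points fill the domain on which the operator is defined.

Our construction uses the idea of Pliś [17] and Miller [13] of passing a solution back and forth between oscillations in two directions; see also [7,12] and the exposition in [11, Section 2]. Their counterexamples to unique continuation have Hölder continuous coefficients, and the solutions vanish to infinite order. By Theorem 3, no example with continuous coefficients can affect (2). What we need is to raise the frequency from $1$ to $1/h$ while losing only a factor $h^\gamma$ in amplitude. We achieve this by focusing the flux onto the edge of a wedge while the frequency increases.

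The paper has the following structure. Section 2 collects the assumptions and the known results that we use. Section 3 proves the order (4) and its sharpness. In Section 4 we construct the solution in a wedge, and in Section 5 we derive the lower bounds on the cube. Section 6 treats the cases in which the classical order holds.

## 2 Notation and auxiliary results

The letters $c$ and $C$ stand for positive constants whose values may vary, and $a\asymp b$ means $ca\le b\le Ca$. We write $\|\cdot\|_p$ for the norm of $L^p(M;d\mu)$. The indices $p,q,r$ range over $[1,\infty]$.

### 2.1 Heat kernels on metric measure spaces

We work under the assumptions of [9, Section 2], with $\mu(M)<\infty$. In particular, $0<\mu(B(x,2s))\le2^d\mu(B(x,s))$. The semigroup $P_t=e^{-t\mathcal D}$ satisfies $P_t1=1$ and has a symmetric kernel $p_t\ge0$. There are $\alpha\in(0,1]$ and $c_0,C_0>0$ such that, for $0<\delta\le1$ and $\rho(y,y')\le\delta$,

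$$p_{\delta^2}(x,y)\le G_\delta(x,y),\qquad |p_{\delta^2}(x,y)-p_{\delta^2}(x,y')|\le\Big(\frac{\rho(y,y')}{\delta}\Big)^{\alpha}G_\delta(x,y),\tag{5}$$

where

$$G_\delta(x,y):=\frac{C_0\exp(-c_0\rho(x,y)^2/\delta^2)}{\sqrt{\mu(B(x,\delta))\,\mu(B(y,\delta))}}.$$

Summation over annuli and volume doubling give, for measurable $E\subset M$,

$$\int_EG_\delta(x,y)\,d\mu(y)\le C_1\exp\big(-c\operatorname{dist}(x,E)^2/\delta^2\big).\tag{6}$$

We also need the standard lower bound near the diagonal: for some $\theta\in(0,1/2]$,

$$p_{\delta^2}(x,y)\ge c\,\mu(B(x,\delta))^{-1}\qquad\text{if }\rho(x,y)\le2\theta\delta,\quad 0<\delta\le1.\tag{7}$$

Indeed, by (6) there is a fixed $k$ such that $p_{\delta^2/2}(x,\cdot)$ has mass at least $1/2$ in $B(x,k\delta)$. The Cauchy–Schwarz inequality gives $p_{\delta^2}(x,x)=\|p_{\delta^2/2}(x,\cdot)\|_2^2\ge\frac14\mu(B(x,k\delta))^{-1}$. Then (7) follows from doubling and (5).

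### 2.2 Spectral spaces and Besov spaces

Fix a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, decreases strictly on $[1,2]$ and vanishes on $[2,\infty)$. Set

$$f^{(0)}:=\phi(\sqrt{\mathcal D})f,\qquad f^{(\ell)}:=\phi(2^{-\ell}\sqrt{\mathcal D})f-\phi(2^{1-\ell}\sqrt{\mathcal D})f\quad(\ell\ge1).$$

For $\sigma>0$, the norm of $f$ in $\mathcal B^\sigma_{r,q}$ is the $\ell^q$ norm of $(2^{\sigma\ell}\|f^{(\ell)}\|_r)_{\ell\ge0}$. Other admissible cut-off functions give equivalent norms [4, Section 6].

For $R\ge1$, let $\Sigma_R$ be the spectral subspace of $\sqrt{\mathcal D}$ for $[0,R]$. By [4, Proposition 3.12 and Theorem 3.13], every $g\in\Sigma_R$ satisfies, for $r\le p$ and $k\in\mathbb N_0$,

$$\|\mathcal D^kg\|_p\le C_kR^{2k+d(1/r-1/p)}\|g\|_r,\qquad |g(x)-g(y)|\le C(R\rho(x,y))^\alpha\|g\|_\infty.\tag{8}$$

By [4, Theorem 3.4], the integral kernel of $\phi(\sqrt{\mathcal D}/R)$ is bounded in modulus by

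$$C\mu(B(x,1/R))^{-1}(1+R\rho(x,y))^{-d-1}.\tag{9}$$

We apply (8) to $f^{(\ell)}\in\Sigma_{2^{\ell+1}}$ and sum over $\ell$. This shows that the elements of $\mathcal B^\sigma_{r,q}$ are continuous if $\sigma>d/r$, and that

$$\|f\|_\infty+\|f\|_{\mathcal B^\sigma_{r,q}}\le C\|(\mathrm{Id}+\mathcal D)^kf\|_2\qquad\text{if }2k>\sigma+d/2.\tag{10}$$

### 2.3 Operators in divergence form

A matrix field $A$ is called *elliptic* if it is measurable and symmetric, and $C_A^{-2}I\le A\le C_A^2I$ for some $C_A\ge1$. On the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with Lebesgue measure, the operator $\mathcal D=-\operatorname{div}(A\nabla\cdot)$ satisfies the assumptions of Section 2.1, with $\alpha$ depending only on $d$ and $C_A$, see [18]. We use four further known facts. Here $B_s$ is the ball of radius $s$ about $0\in\mathbb R^d$.

**(E1) Finite propagation speed** [19]. Let $\eta\in L^1(\mathbb R)$ be even and continuous, with Fourier transform supported in $[-1,1]$. Then the support of $\eta(\delta\sqrt{\mathcal D})g$ lies within distance $C_A\delta$ of the support of $g$.

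**(E2) Interior estimates** ([8, Theorem 8.24] and Caccioppoli's inequality). Let $-\operatorname{div}(A\nabla u)=g$ in $B_2$, with $|u|,|g|\le1$. Then $u$ is bounded in $H^1(B_{3/2})$ and in a Hölder space on $B_{3/2}$, with exponent and bounds depending only on $d$ and $C_A$.

**(E3) H-compactness** [14]. A sequence of elliptic fields $A_n$ on a ball, with a common constant, has a subsequence and an elliptic limit $A_\infty$ with the following property. If $u_n\to u$ weakly in $H^1$ and $-\operatorname{div}(A_n\nabla u_n)\to g$ in $L^2$ along this subsequence, then $-\operatorname{div}(A_\infty\nabla u)=g$.

**(E4) Unique continuation.** Suppose that $d\le2$ or that $A$ is constant. A solution of $\operatorname{div}(A\nabla u)=0$ in a ball that vanishes on a nonempty open subset vanishes identically. For $d=2$ see [1]; the other cases are elementary.

## 3 Local sampling inequalities on metric measure spaces

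### 3.1 An order that always holds

We call a nonempty measurable set $\Omega\subset M$ *$\kappa$-thick* if

$$\mu(\Omega\cap B(x,s))\ge\kappa\,\mu(B(x,s))\qquad\text{for all }x\in\Omega,\ 0<s\le1.\tag{11}$$

**Theorem 1** *Let $\sigma>2+d/r$, $\kappa>0$, and let $\Omega$ be $\kappa$-thick. Then (2) holds for every $p\in[1,\infty]$ with $\tau=2/p+\alpha(1-1/p)$. The constants $C$ and $h_0$ depend on $\Omega$ only through $\kappa$.*

*Proof* Let $\|f\|_{\mathcal B^\sigma_{r,q}}=1$. By (8), we have $\|f\|_\infty+\|\mathcal Df\|_\infty\le C$ and $|f(x)-f(y)|\le C\rho(x,y)^\alpha$. In particular, $|P_tf-f|\le Ct$ everywhere. Set

$$m:=\|f\|_{\ell^\infty(X)},\qquad v:=(|f|-2m)_+.$$

Hölder continuity gives $v\le Ch^\alpha$ on $\Omega$. We will prove $\int_\Omega v\,d\mu\le Ch^2$. The theorem then follows from $|f|\le v+2m$ and $\|v\|_{L^p(\Omega)}\le\|v\|_{L^1(\Omega)}^{1/p}\|v\|_{L^\infty(\Omega)}^{1-1/p}$.

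We first control $v$ on the neighbourhoods $\Omega_R:=\{y:\operatorname{dist}(y,\Omega)<R\}$. The function $s\mapsto(|s|-2m)_+$ is convex and $1$-Lipschitz. Jensen's inequality therefore yields $P_tv\ge(|P_tf|-2m)_+\ge v-Ct$. Since $P_t$ preserves integrals,

$$\int_\Omega(P_tv-v)\,d\mu=\int_{M\setminus\Omega}(v-P_tv)\,d\mu\le Ct.$$

For $y\in\Omega_{\theta\delta}$, choose $x\in\Omega$ with $\rho(x,y)<\theta\delta$. By (7), (11) and doubling,

$$P_{\delta^2}\mathbf 1_\Omega(y)\ge c\,\frac{\mu(\Omega\cap B(x,\theta\delta))}{\mu(B(y,\delta))}\ge c\kappa.$$

As $\int_\Omega P_{\delta^2}v\,d\mu=\int_Mv\,P_{\delta^2}\mathbf 1_\Omega\,d\mu$, we obtain

$$\int_{\Omega_R}v\,d\mu\le C\Big(\int_\Omega v\,d\mu+R^2\Big)\tag{12}$$

for $R=\theta\delta\le\theta$. For $R>\theta$, (12) holds because $v$ is bounded. Combining (6) and (12), we get for all $0<\delta\le1$

$$\int_\Omega\int_MG_\delta(y,z)v(z)\,d\mu(z)\,d\mu(y)\le C_1\sum_{k\ge1}e^{-c(k-1)^2}\int_{\Omega_{k\delta}}v\,d\mu\le C_2\Big(\int_\Omega v\,d\mu+\delta^2\Big).$$

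Now fix $\Gamma\ge1$ with $\Gamma^\alpha\ge2\max\{C_1,C_2\}$, and set $h_0:=1/\Gamma$ and $\delta:=\Gamma h$. For $y\in\Omega$, choose $x\in X$ with $\rho(x,y)\le h$. We compare $P_{\delta^2}f(y)$ with $P_{\delta^2}f(x)$ by means of (5) and find

$$|f(y)|\le m+C\delta^2+\Gamma^{-\alpha}\int_MG_\delta(y,z)\big(v(z)+2m\big)\,d\mu(z).$$

By (6), the summand $2m$ contributes at most $m$. Hence

$$v(y)\le C\delta^2+\Gamma^{-\alpha}\int_MG_\delta(y,z)v(z)\,d\mu(z).$$

Integration over $\Omega$ gives $\int_\Omega v\,d\mu\le C\delta^2+\frac12\int_\Omega v\,d\mu$, which is the required bound. □

### 3.2 Sharpness for every Hölder exponent

**Proposition 1** *Let $\alpha\in(0,1]$. There are a space and an operator as in Section 2.1 with this exponent, constants $\kappa,c>0$, and a function $f$ belonging to every $\mathcal B^\sigma_{r,q}$, with the following property. For every small $h>0$ there are a $\kappa$-thick set $\Omega$ and a finite $X\subset\Omega$ such that $h_{X,\Omega}=h$, $f|_X=0$, and*

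$$\|f\|_{L^p(\Omega)}\ge c\,h^{2/p+\alpha(1-1/p)}\qquad\text{for all }p\in[1,\infty].$$

*Proof* Let $M$ consist of three copies $I_1,I_2,I_3$ of $[0,1]$ glued at $0$, with the path metric. On each leg, put $d\mu=s^{1-\alpha}ds$ and $d\nu=s^{\alpha-1}ds$. Let $\mathcal D$ be the operator of the form $\int|u'|^2d\mu$, whose domain consists of the continuous functions of finite energy.

A ball $B$ of radius $\delta\le2$, centred at distance $s$ from the vertex, has $\mu(B)\asymp\delta(s+\delta)^{1-\alpha}$ and $\nu(B)\asymp\delta(s+\delta)^{\alpha-1}$. Thus $\mu$ is doubling and $\mu(B)\nu(B)\le C\delta^2$. Since $(\operatorname{osc}_Bu)^2\le\nu(B)\int_B|u'|^2d\mu$, the Poincaré inequality holds. Doubling and the Poincaré inequality imply Gaussian upper bounds for $p_t$ [20], and hence for $t|\partial_tp_t|$ [5].

To check the Hölder exponent, let $u=p_{\delta^2}(x,\cdot)$, and let $y,y'$ lie in a subinterval $I$ of length $\delta$ of one leg. After adjusting $c_0$ and $C_0$, we have $|u|+\delta^2|\mathcal Du|\le S:=G_\delta(x,y)$ on $I$. The flux $du/d\nu=s^{1-\alpha}u'$ has derivative $-\mathcal Du$ with respect to $\mu$. Its oscillation on $I$ is therefore at most $S\mu(I)/\delta^2\le CS/\nu(I)$. Its $\nu$-average over $I$ has modulus at most $2S/\nu(I)$. Hence

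$$|u(y)-u(y')|\le CS\,\frac{\nu([y,y'])}{\nu(I)}\le CS\Big(\frac{|y-y'|}{\delta}\Big)^\alpha.$$

Points on different legs are compared through the vertex. This proves (5).

Let $f$ vanish on $I_1$ and equal $s^\alpha\phi(4s)$ on $I_2$ and $-s^\alpha\phi(4s)$ on $I_3$. Near the vertex, the three fluxes are the constants $0$, $\alpha$ and $-\alpha$, which sum to zero. Thus $f\in\operatorname{Dom}\mathcal D$, and $\mathcal Df$ is smooth with compact support inside the legs. By (10), $f$ lies in every Besov space.

The set $\Omega:=I_1\cup B(0,h)$ is thick uniformly in $h$. Indeed, for $x\in\Omega$ and $\delta\le1$, the set $\Omega\cap B(x,\delta)$ contains a segment of length $\delta/2$ starting at $x$, whose measure is comparable to $\mu(B(x,\delta))$. Let $X\subset I_1$ contain the vertex and be $h$-dense in $I_1$. Then $h_{X,\Omega}=h$, $f|_X=0$ and $\|f\|_{L^p(\Omega)}\ge ch^{\alpha+(2-\alpha)/p}$. □

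## 4 A slowly growing solution concentrated in a wedge

Let $W:=\{y\in\mathbb R^2:y_1>|y_2|\}$. The aim of this section is the following result.

**Proposition 2** *For every $\beta>0$ there are an integer $\Lambda\ge2$, an elliptic field $A_*$ on $\mathbb R^2\times\mathbb R$, and a locally Lipschitz weak solution $u_*(y,z)$ of $\operatorname{div}(A_*\nabla u_*)=0$ with the following properties.*

*(a) For $y\notin W$ we have $A_*=I$ and $u_*=V(y)\cos z$. Here $V$ is smooth and positive, and $|\nabla^kV(y)|\le C_ke^{-\operatorname{dist}(y,W)/2}$ for all $k\ge0$.*

*(b) $|u_*(y,z)|\le C(1+|y|)^\beta$.*

*(c) For each $n\in\mathbb N$, both $A_*$ and $u_*$ are $2\pi\Lambda^n$-periodic in $z$ on $\{y_1<\Lambda^n\}$.*

### 4.1 Elliptic pairs

We construct the solution and its flux first, and recover the coefficients afterwards.

**Definition 1** An *elliptic pair* $(u,J)$ on an open subset of $\mathbb R^3$ consists of a locally Lipschitz function $u$ and a locally bounded, weakly divergence-free vector field $J$ such that, for some constant $C$,

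$$|\nabla u|^2+|J|^2\le C\,J\cdot\nabla u\qquad\text{almost everywhere.}\tag{13}$$

**Lemma 1** *For every elliptic pair there is an elliptic field $A$ with $A\nabla u=J$, and with $A=I$ wherever $J=\nabla u$.*

*Proof* Where $e:=\nabla u$ vanishes, so does $J$, and we set $A:=I$. Elsewhere we use the BFGS formula

$$A:=I-\frac{ee^T}{|e|^2}+\frac{JJ^T}{J\cdot e}.$$

Then $Ae=J$ and $0\le A\le(1+C)I$. In an orthonormal basis starting with $e/|e|$, one computes $\det A=J\cdot e/|e|^2\ge1/C$. This bounds the smallest eigenvalue from below. □

Two operations preserve elliptic pairs. First, if $\Psi$ is bi-Lipschitz with positive Jacobian, then the Piola transformation

$$\tilde u\circ\Psi=u,\qquad \tilde J\circ\Psi=\frac{D\Psi\,J}{\det D\Psi}\tag{14}$$

gives an elliptic pair on the image. Indeed, $\tilde J$ is divergence-free by a change of variables in the weak formulation, and $(\tilde J\cdot\nabla\tilde u)\circ\Psi=J\cdot\nabla u/\det D\Psi$. Second, two pairs can be glued along a Lipschitz surface on which the values of $u$ and the normal components of $J$ agree.

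### 4.2 Two types of layers

We use coordinates $(t,w,z)$ and write $J=(J_1,J_2,J_3)$. We set $\omega(w):=(1+w^2)^{-1}$, and we fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$.

The first layer changes the frequency in $z$ by passing through an oscillation in $w$, as in [13,17]. The essential point is that its thickness and its amplification do not depend on the frequency ratio.

**Lemma 2** *There are $L>0$ and a smooth function $U\asymp\omega$ with $|U'|\le U$ such that the following holds. For every integer $\Lambda\ge2$ there is an elliptic pair on $(0,L)\times\mathbb R^2$ that is bounded, smooth up to the boundary and $2\pi\Lambda$-periodic in $z$, and that satisfies*

$$u=J_1=U(w)\cos z\quad\text{at }t=0,\qquad u=\tfrac13J_1=e^{2L}U(w)\cos(z/\Lambda)\quad\text{at }t=L.$$

*Proof* For $T\ge3$, put $L:=7T$ and

$$a_1(t):=e^t\chi(3T-t),\qquad a_2(t):=e^{2t-2T}\chi(t-T)\chi(6T-t),\qquad a_3(t):=e^{3t-7T}\chi(t-4T).$$

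The supports of $a_1$ and $a_3$ are disjoint. For $t\in[0,L]$ and $\vartheta\in\mathbb R^3$, set $u_0:=\sum_ka_k(t)\cos\vartheta_k$ and

$$Q:=(\partial_tu_0)^2+\sum_{k=1}^3a_ka_k''\sin^2\vartheta_k,\qquad Q_*:=(\partial_tu_0)^2+\sin^2\vartheta_2+\sum_{k:\ t\in\operatorname{supp}a_k}\sin^2\vartheta_k.$$

We claim that, for a sufficiently large fixed $T$,

$$Q\ge c_1Q_*\qquad\text{with some }c_1>0.\tag{15}$$

Consider the four intervals $[0,T]$, $[3T,3T+1]$, $[4T-1,4T]$ and $[6T,7T]$, with the indices $k=1,2,2,3$, respectively. On each of them, $a_k\ge1$ is a pure exponential. The other two amplitudes and their first two derivatives are $O(e^{-T})a_k$. Hence $Q=(k^2+O(e^{-T}))a_k^2\ge1/2$ there, while $Q_*$ is bounded.

For all other $t$, we have $t\in\operatorname{supp}a_2$. Moreover, every $a_k$ whose support contains $t$ is a pure exponential near $t$, with $a_k\ge1$. Then $Q\ge Q_*/2$. This proves (15).

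For $0<\varepsilon\le1/2$, let

$$U(w):=\big(1+\varepsilon^2(w-\sin w\cos w)^2\big)^{-1}.$$

Then $U\asymp\omega$ and $|U'|\le2\varepsilon U\sin^2w$. We substitute $\vartheta=(z,w,z/\Lambda)$ and define $u:=Uu_0$ and

$$J:=\Big(U\partial_tu_0+U'a_2'\sin w,\ \ -Ua_2''\sin w,\ \ -U\big(a_1''\sin z+\Lambda a_3''\sin(z/\Lambda)\big)\Big).$$

Differentiation gives $\operatorname{div}J=0$ and

$$\nabla u=\Big(U\partial_tu_0,\ \ U'u_0-Ua_2\sin w,\ \ -U\big(a_1\sin z+\Lambda^{-1}a_3\sin(z/\Lambda)\big)\Big).$$

Since $a_1$ and $a_3$ have disjoint supports,

$$J\cdot\nabla u=U^2Q+UU'\sin w\,\big(a_2'\partial_tu_0-a_2''u_0\big).$$

The last term has modulus at most $C\varepsilon U^2Q_*$, with $C$ independent of $\Lambda$. We can thus fix $\varepsilon$, independently of $\Lambda$, so that $J\cdot\nabla u\ge\frac12c_1U^2Q_*$. The formulas for $J$ and $\nabla u$ also show that $|\nabla u|^2+|J|^2\le C_\Lambda U^2Q_*$. This gives (13). The boundary values follow from the definitions. □

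The second layer keeps the frequency fixed and transports flux sideways.

**Lemma 3** *Let $t_0<t_1$ and $\lambda>0$. For $i=0,1$, let $U_i$ be Lipschitz and $F_i$ measurable on $\mathbb R$, with $U_i\asymp F_i\asymp\omega$ and $|U_i'|\le C\omega$. Let $\varphi:\mathbb R\to\mathbb R$ be smooth, with $|\varphi(w)-w|\le C$ and $1\le\varphi'\le C$. Suppose that*

$$U_1\circ\varphi\ge2U_0,\qquad (F_1\circ\varphi)\,\varphi'\ge2F_0.\tag{16}$$

*Then there is a bounded elliptic pair on $(t_0,t_1)\times\mathbb R^2$, which is $2\pi\lambda$-periodic in $z$, such that*

$$u=U_i(w)\cos(z/\lambda),\qquad J_1=F_i(w)\cos(z/\lambda)\qquad\text{at }t=t_i,\ i=0,1.$$

*Proof* For $(s,\xi,z)\in[0,1]\times\mathbb R^2$, put

$$\hat U:=(1-s)U_0(\xi)+sU_1(\varphi(\xi)),\qquad \hat F:=(1-s)F_0(\xi)+sF_1(\varphi(\xi))\varphi'(\xi).$$

By (16) and $\omega\circ\varphi\asymp\omega$, each of $\hat U$, $\hat F$, $\partial_s\hat U$ and $\partial_s\hat F$ is comparable to $\omega(\xi)$. Also $|\partial_\xi\hat U|\le C\omega$. Define

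$$\hat u:=\hat U\cos(z/\lambda),\qquad \hat J:=\big(\hat F\cos(z/\lambda),\ 0,\ -\lambda\,\partial_s\hat F\sin(z/\lambda)\big).$$

Then $\operatorname{div}\hat J=0$, $|\nabla\hat u|+|\hat J|\le C\omega$, and

$$\hat J\cdot\nabla\hat u=\hat F\,\partial_s\hat U\cos^2(z/\lambda)+\hat U\,\partial_s\hat F\sin^2(z/\lambda)\ge c\,\omega^2.$$

So $(\hat u,\hat J)$ is an elliptic pair. We apply (14) with the bi-Lipschitz map

$$\Psi(s,\xi,z):=\big(t_0+s(t_1-t_0),\ (1-s)\xi+s\varphi(\xi),\ z\big).$$

The transformed field satisfies $J_1\circ\Psi=\hat J_1/(1-s+s\varphi')$, which gives the stated boundary values. □

### 4.3 Proof of Proposition 2

*Step 1: one change of scale.* Let $\Lambda>L+1$ be an integer. On $1<t<L+1$, we use the pair of Lemma 2, translated in $t$. On $L+1<t<\Lambda$, we use Lemma 3 with $\lambda=\Lambda$, $\varphi(w)=w+\Lambda\arctan w$ and

$$U_0=e^{2L}U,\qquad F_0=3e^{2L}U,\qquad U_1=\Lambda^\beta U(\cdot/\Lambda),\qquad F_1=\Lambda^{\beta-1}U(\cdot/\Lambda).$$

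We verify (16), with constants independent of $\Lambda$. Since $|\varphi(w)/\Lambda-w/\Lambda|\le\pi/2$, we have $U(\varphi(w)/\Lambda)\ge c\,\omega(w/\Lambda)$. Furthermore,

$$\omega(w/\Lambda)\ge\omega(w),\qquad \frac{\varphi'(w)}{\Lambda}=\frac1\Lambda+\omega(w)\ge\frac{\omega(w)}{\omega(w/\Lambda)}.$$

Thus both left-hand sides in (16) are at least $c\Lambda^\beta\omega$, while the right-hand sides are at most $C\omega$. We fix $\Lambda$ so large that (16) holds.

*Step 2: repetition.* We extend the pair from $1<t<\Lambda$ to $t>1$ by the rule

$$u(\Lambda x)=\Lambda^\beta u(x),\qquad J(\Lambda x)=\Lambda^{\beta-1}J(x),\qquad x=(t,w,z).$$

By the choice of $U_1$ and $F_1$, the values of $u$ and $J_1$ match on every plane $t=\Lambda^n$. As $\nabla u$ and $J$ scale in the same way, (13) holds with one constant on all layers. We have $|u|\le Ct^\beta$, and the pair is $2\pi\Lambda^n$-periodic in $z$ for $t<\Lambda^n$.

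*Step 3: the exterior solution.* Let $K_0$ be the modified Bessel function of the second kind. It is positive and strictly decreasing. On $[1,\infty)$, it and each of its derivatives are $O(e^{-s})$. Put $W':=W+(2,0)$ and

$$V(y):=c_2\int_{W'}\frac{K_0(|y-y'|)}{1+|y'|^2}\,dy',$$

with $c_2>0$ to be chosen. Outside $\overline{W'}$ we have $\Delta V=V$, so $V(y)\cos z$ is harmonic. If $y\notin W$ and $y'\in W'$, then $|y-y'|\ge1$. The inequality $1+|y|^2\le2(1+|y'|^2)(1+|y-y'|^2)$ therefore gives

$$|\nabla^kV(y)|\le C_kc_2\,(1+|y|^2)^{-1}e^{-\operatorname{dist}(y,W)/2}\qquad(y\notin W).\tag{17}$$

At $y=(|w|,w)\in\partial W$, $w\neq0$, let $\mathbf n:=(1,-\operatorname{sgn}w)$. Then $(y'-y)\cdot\mathbf n\ge2$ for all $y'\in W'$. Hence the integrands of both $V(y)$ and $\mathbf n\cdot\nabla V(y)$ are positive. The unit disc about $y+(4,0)$ lies in $W'$ and contributes at least $c\,c_2\,\omega(w)$ to each. Together with (17), this shows

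$$V(|w|,w)\asymp c_2\,\omega(w),\qquad \mathbf n\cdot\nabla V(|w|,w)\asymp c_2\,\omega(w).$$

We take these two functions as $U_0$ and $F_0$ in Lemma 3, with $(t_0,t_1)=(0,1)$, $\lambda=1$, $\varphi(w)=w$ and $U_1=F_1=U$. Condition (16) holds if $c_2$ is small. This extends our pair to $t>0$.

*Step 4: gluing.* The shear $(t,w,z)\mapsto(t+|w|,w,z)$ has determinant one and maps $\{t>0\}$ onto $W\times\mathbb R$. After the transformation (14), the component of the flux along $(\mathbf n,0)$ is the former $J_1$. Thus the transformed pair can be glued along $\partial W\times\mathbb R$ to the pair $(V\cos z,\nabla(V\cos z))$. Lemma 1 provides $A_*$. Property (a) follows from (17). Properties (b) and (c) follow from Steps 2 and 3, since $t\le y_1$. □

## 5 Saturation on the cube

In this section, $M=\mathbb T^d$ with $d\ge3$, and $\Omega=[0,1]^d$. In addition to the dyadic grids, we allow sampling at arbitrary points prescribed in advance. Let $Y_j\subset\Omega$, $j\ge1$, be any sets, possibly empty, with $\#Y_j\le2^j$, and put

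$$X^{(j)}:=\big(2^{-j}\mathbb Z^d\cap[0,1]^d\big)\cup Y_1\cup\dots\cup Y_j.$$

### 5.1 The main result

**Theorem 2** *Let $d\ge3$, $\gamma>0$, and let $(Y_j)$ be as above. There is an elliptic field $A$ on $\mathbb T^d$, with $A=I$ on $\Omega$, such that the following holds for $\mathcal D=-\operatorname{div}(A\nabla\cdot)$. There are $j_0$, continuous functions $f_j$ and pairwise disjoint closed sets $E_j\subset\Omega$, $j\ge j_0$, with*

*(i) $f_j=0$ on $\Omega\setminus E_j$, $\ E_j\cap X^{(j)}=\emptyset$, and $\mu(E_j)\le4^{-j}$;*

*(ii) $\|f_j\|_{L^p(\Omega)}\ge2^{-j(2/p+\gamma)}$ for all $p\in[1,\infty]$;*

*(iii) $\sum_j\|f_j\|_{\mathcal B^\sigma_{r,q}}<\infty$ for all $\sigma>0$ and $q,r\in[1,\infty]$.*

*In particular, (2) fails for every $\tau>2/p+\gamma$ and all $p,q,r$ and $\sigma>d/r$, already on the dyadic grids.*

*Proof* We apply Proposition 2 with $\beta:=\gamma/3$. Throughout, $j$ is sufficiently large.

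*Step 1: the coefficients.* Let $\epsilon_j$ be the largest number of the form $\Lambda^{-n}$ not exceeding $2^{-j}j^{-5}$. Put $s_j:=2j^2\epsilon_j$ and $\ell_j:=j^{-2}/20$.

The points of $X^{(j)}$ have at most $2^{j+2}$ different second coordinates, and $2^{j+2}\cdot2s_j\le16j^{-3}<\ell_j$. So there is $b_j\in[1/j,1/j+\ell_j]$ at distance greater than $s_j$ from all these coordinates. Define

$$Z_j:=\{x\in\mathbb T^d:\ |x_1-1|<4\ell_j,\ |x_2-b_j|<4\ell_j\},\qquad E_j:=\{x\in\Omega:\ x_1\ge1-s_j,\ |x_2-b_j|\le s_j\}.$$

The sets $Z_j$ are pairwise disjoint, because $9\ell_j<1/j-1/(j+1)$. Moreover, $E_j\subset Z_j$, $E_j\cap X^{(j)}=\emptyset$ and $\mu(E_j)\le2s_j^2\le4^{-j}$.

On $Z_j$, we use the variables $y=(x_1-1,x_2-b_j)/\epsilon_j$ and $z=x_3/\epsilon_j$, and we set

$$A(x):=\operatorname{diag}\big(A_*(y,z),I_{d-3}\big),\qquad u_j(x):=\epsilon_j^{2\beta}u_*(y,z).$$

Both are $2\pi$-periodic in $x_3$ by Proposition 2(c), since $y_1<1/\epsilon_j$. Outside $\bigcup_jZ_j$, we set $A:=I$. Then $A$ is elliptic. It equals $I$ on $\Omega$, since $y_1\le0$ on $\Omega\cap Z_j$. On $Z_j$ we have $\operatorname{div}(A\nabla u_j)=0$ and, by Proposition 2(b), $|u_j|\le C\epsilon_j^\beta$.

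*Step 2: cut-off.* On $Z_j$, let

$$\zeta_j:=\chi\Big(1+\frac{y_1-y_2}{j^2}\Big)\chi\Big(1+\frac{y_1+y_2}{j^2}\Big),\qquad \chi_j:=\chi\Big(1-\frac{x_1-1}{\ell_j}\Big).$$

On the support of $\chi_j\zeta_j$ we have $|x_2-b_j|\le x_1-1+s_j\le3\ell_j$. This support is therefore compact in $Z_j$, and it meets $\Omega$ only within $E_j$. We define

$$v_j:=\chi_j\zeta_ju_j,\qquad g_j:=-\chi_j\big(2\nabla\zeta_j\cdot\nabla u_j+u_j\Delta\zeta_j\big),$$

with derivatives taken in $x$, and extend both by zero.

On the support of $\nabla\zeta_j$, we have $y_1-|y_2|\le-j^2$, and thus $\operatorname{dist}(y,W)\ge j^2/2$. In particular, $A=I$ near this set. It follows that $v_j\in H^1(\mathbb T^d)$ satisfies

$$-\operatorname{div}(A\nabla v_j)=g_j\quad\text{weakly outside the slab }\{1+\ell_j\le x_1\le1+2\ell_j\}.\tag{18}$$

It also follows that $g_j$ is smooth and $\mathcal D^kg_j=(-\Delta)^kg_j$. By Proposition 2(a),

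$$\|(\mathrm{Id}+\mathcal D)^kg_j\|_2\le C_k\epsilon_j^{-2k-2}e^{-j^2/4}.$$

*Step 3: smoothing without changing the values on $\Omega$.* Multiplication by $\chi_j$ need not preserve the domain of $\mathcal D$, so $v_j$ must be corrected. Let $\psi$ be a real even Schwartz function with $\psi(0)=1$ and Fourier transform supported in $[-1,1]$. By the Paley–Wiener theorem, $\eta(s):=(1-\psi(s))/s^2$ satisfies the assumptions of (E1). With $\delta_j:=\ell_j/(2C_A)$, we set

$$f_j:=\psi(\delta_j\sqrt{\mathcal D})v_j+\delta_j^2\,\eta(\delta_j\sqrt{\mathcal D})g_j.$$

The spectral theorem gives

$$\|(\mathrm{Id}+\mathcal D)^kf_j\|_2\le C_k\big(j^{4k}\epsilon_j^\beta+\epsilon_j^{-2k-2}e^{-j^2/4}\big).$$

Since $\epsilon_j\asymp2^{-j}j^{-5}$, the right-hand side is summable for every $k$. By (10), this proves (iii), and each $f_j$ is continuous.

Let $\varphi\in L^2$ be supported in $\Omega$, and put $\tilde\varphi:=\eta(\delta_j\sqrt{\mathcal D})\varphi$. Then $\tilde\varphi\in\operatorname{Dom}\mathcal D$ and $\delta_j^2\mathcal D\tilde\varphi=\varphi-\psi(\delta_j\sqrt{\mathcal D})\varphi$. By (E1), the support of $\tilde\varphi$ has positive distance from the slab in (18). Hence

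$$\int(v_j-f_j)\varphi\,dx=\delta_j^2\int\big(A\nabla v_j\cdot\nabla\tilde\varphi-g_j\tilde\varphi\big)\,dx=0.$$

By continuity, $f_j=v_j$ at every point of $\Omega$. This completes the proof of (i).

*Step 4: the lower bound.* At points of $\Omega\cap Z_j$ with $y\in[-1,0]\times[-1,1]$, we have $f_j=\epsilon_j^{2\beta}V(y)\cos(x_3/\epsilon_j)$. Thus $|f_j|\ge c\,\epsilon_j^{2\beta}$ on a subset of $\Omega$ of measure at least $\epsilon_j^2$. Therefore

$$\|f_j\|_{L^p(\Omega)}\ge c\,\epsilon_j^{2\beta+2/p}\ge2^{-j(3\beta+2/p)}$$

for large $j$, uniformly in $p$. This is (ii). The last assertion follows because the $j$-th dyadic grid has fill distance $\sqrt d\,2^{-j-1}$. □

### 5.2 Consequences for reconstruction methods

The next statement applies to all methods, linear or not, including those that use complete knowledge of $\mathcal D$.

**Corollary 1** *Let $\mathcal D$ be the operator of Theorem 2, and let $p\in[1,\infty]$.*

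*(a) For any sequence of maps $\mathcal R_j:\mathbb R^{X^{(j)}}\to L^p(\Omega)$ there is a single function $f$, belonging to every $\mathcal B^\sigma_{r,q}$, such that*

$$\big\|f-\mathcal R_j(f|_{X^{(j)}})\big\|_{L^p(\Omega)}\ge2^{-j(2/p+\gamma)}\qquad\text{for all }j\ge j_0.$$

*(b) Fix $\sigma>d/r$, and let $X$ consist of $N$ independent uniformly distributed points in $\Omega$, with $N$ sufficiently large. With probability at least $1/2$, every method based on $f|_X$ has worst-case $L^p(\Omega)$ error at least $(8N)^{-1/p-\gamma/2}$ on the unit ball of $\mathcal B^\sigma_{r,q}$.*

*Proof* (a) We take $f=\sum_{j\ge j_0}\pm f_j$. By (iii), the series converges in every Besov space, and hence uniformly. For $i\ge j$, the function $f_i$ vanishes on $X^{(j)}\subset X^{(i)}$. So $\mathcal R_j(f|_{X^{(j)}})$ depends only on the signs with index below $j$. On $E_j$ we have $f=\pm f_j$. By the triangle inequality, one of the two signs gives an error of at least $\|f_j\|_{L^p(\Omega)}$. We choose the signs inductively in this way.

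(b) Choose $j$ with $2N\le4^j<8N$. By (i), $X$ misses $E_j$ with probability at least $1/2$. In that case $f_j$ and $-f_j$ have the same data. Both lie in the unit ball for large $j$, and (ii) gives the bound. □

**Remark 1** The loss comes from choosing the points without regard to the operator. By the min-max principle, the eigenvalues of $\mathcal D$ are comparable to those of $-\Delta$. So the approximation numbers $a_k$ of the restriction $\mathcal B^\sigma_{2,2}\to L^2(\Omega)$ are $O(k^{-\sigma/d})$. By [6], a suitable set of $CN$ points achieves the worst-case error $(N^{-1}\sum_{k\ge N}a_k^2)^{1/2}$. For $\sigma>d/2$, points adapted to $\mathcal D$ thus attain the order $N^{-\sigma/d}$ in $L^2(\Omega)$. In our example, dyadic grids attain at best $N^{-(1+\gamma)/d}$, and the prescribed sets $Y_j$ attain at best $N^{-1-\gamma}$, where $N=2^j$.

## 6 The classical order in the plane and for continuous coefficients

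Let $M=\mathbb T^d$ and $\mathcal D=-\operatorname{div}(A\nabla\cdot)$ with $A$ elliptic. We assume that $\Omega$ is nonempty and measurable, and that it satisfies the *interior corkscrew condition*: for some $\kappa>0$, the set $\Omega\cap B(x,s)$ contains a ball of radius $\kappa s$ whenever $x\in\Omega$ and $0<s\le1$. Lipschitz domains and their closures have this property.

**Theorem 3** *Suppose that $d\le2$ or that $A$ is continuous, and let $\Omega$ satisfy the interior corkscrew condition. Then (2) holds with $\tau=\sigma-d(1/r-1/p)_+$ for all $p,q,r\in[1,\infty]$ and all $\sigma>d/r$.*

The elements of $\mathcal B^\sigma_{r,q}$ need not be differentiable, so Taylor polynomials are not available. We combine a compactness argument with an iteration over scales instead, in the spirit of [3]; compare also [16, Lemma 3.1]. For fixed $m\in\mathbb N$, set

$$S_\delta g(x):=\sup_{B(x,\delta)}|g|,\qquad \mathcal N_\delta g(x):=\sum_{i=0}^{m-1}\delta^{2i}S_\delta(\mathcal D^ig)(x).$$

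**Lemma 4** *Under the assumptions of Theorem 3, for all $m\in\mathbb N$ and $\varepsilon>0$ there is an integer $n\ge2$ such that*

$$\mathcal N_\delta g(x)\le\varepsilon\,\mathcal N_{2\delta}g(x)+n\,\delta^{2m}S_{2\delta}(\mathcal D^mg)(x)+n\max_{X\cap B(x,\delta)}|g|\tag{19}$$

*whenever $X\subset\Omega$ is finite, $x\in\Omega$, $nh_{X,\Omega}\le\delta\le1/n$ and $g\in\bigcup_R\Sigma_R$.*

*Proof* Otherwise, for every $n\ge2$ there are $X_n,x_n,\delta_n,g_n$ violating (19). We normalize $\mathcal N_{\delta_n}g_n(x_n)=1$ and set, for $y\in B_2$ and $0\le i\le m$,

$$A_n(y):=A(x_n+\delta_ny),\qquad u_{n,i}(y):=\delta_n^{2i}(\mathcal D^ig_n)(x_n+\delta_ny).$$

For $i<m$, we have $-\operatorname{div}(A_n\nabla u_{n,i})=u_{n,i+1}$ and $|u_{n,i}|\le1/\varepsilon$ on $B_2$. Also $|u_{n,m}|\le1/n$ on $B_2$.

By (E2), along a subsequence, $u_{n,i}\to u_i$ uniformly and weakly in $H^1$ on $B_{3/2}$ for each $i<m$. The limits satisfy $\sum_{i<m}\sup_{B_1}|u_i|=1$. By (E3), we may assume that

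$$-\operatorname{div}(A_\infty\nabla u_i)=u_{i+1}\quad\text{in }B_{3/2},\qquad i<m,\qquad u_m:=0.$$

If $A$ is continuous, a subsequence of $A_n$ converges uniformly to a constant matrix, which we take as $A_\infty$. Thus (E4) applies to $A_\infty$ in either case.

The rescaled set $\Omega$ contains a ball $B(y_n,\kappa)\subset B_1$, and we may assume $y_n\to y_\infty$. For large $n$, every point of $B':=B(y_\infty,\kappa/2)$ is within distance $1/n$ of a rescaled sampling point in $B_1$. At such sampling points, $|u_{n,0}|\le1/n$. Hence $u_0=0$ on $B'$, and the equations show that all $u_i$ vanish on $B'$. We apply (E4) successively to $u_{m-1},\dots,u_0$ and find that they all vanish on $B_{3/2}$. This contradicts the normalization. □

*Proof of Theorem 3* We first note that

$$\|S_\delta g\|_p\le C(1+R\delta)^{d/p}\|g\|_p\qquad\text{for }g\in\Sigma_R.\tag{20}$$

This is trivial for $p=\infty$. For $p<\infty$, we use $g=\phi(\sqrt{\mathcal D}/R)g$, (9) and Hölder's inequality to get

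$$S_\delta g(x)^p\le C\int R^d\big(1+R(\rho(x,z)-\delta)_+\big)^{-d-1}|g(z)|^p\,dz.$$

Integration in $x$ gives (20).

By Hölder's inequality, it suffices to treat $p\ge r$. Let $\|f\|_{\mathcal B^\sigma_{r,q}}=1$. Then $\tau>d/p$, and (8) gives $\|f^{(\ell)}\|_p\le C2^{-\ell\tau}$. Fix $m$ with $2m>\tau$, set $\varepsilon:=2^{-4m-d}$, and take $n$ from Lemma 4.

For $h\le h_0:=1/(2n^2)$, choose $L\in\mathbb N$ with $\delta:=2^{-L}\in[nh,2nh)$, and put $g:=\sum_{\ell\le L}f^{(\ell)}$. By (8) and (20), we have for all $k\ge0$

$$\|S_{2^k\delta}(f-g)\|_p\le C\sum_{\ell>L}2^{(k+\ell-L)d/p}2^{-\ell\tau}\le C2^{kd}\delta^\tau$$

and

$$\delta^{2m}\|S_{2^k\delta}(\mathcal D^mg)\|_p\le C2^{kd}\delta^{2m}\sum_{\ell\le L}2^{\ell(2m-\tau)}\le C2^{kd}\delta^\tau.$$

Let $\nu_k:=\|\mathcal N_{2^k\delta}\,g\|_{L^p(\Omega)}$, and let $k_*$ be the first index with $2^{k_*}\delta>1/n$. For $k<k_*$, we apply (19) at the scale $2^k\delta$ and use $|g|\le|f|+|f-g|$ at the sampling points. Taking norms in $L^p(\Omega)$ gives

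$$\nu_k\le\varepsilon\nu_{k+1}+C2^{k(2m+d)}\delta^\tau+C\|f\|_{\ell^\infty(X)}.$$

Since $\|g\|_\infty\le C$, (8) yields $\nu_{k_*}\le C\delta^{-2m}$. Also $\varepsilon^{k_*}\le(n\delta)^{4m}$. Iteration therefore gives

$$\nu_0\le C\big(\delta^{2m}+\delta^\tau+\|f\|_{\ell^\infty(X)}\big).$$

The assertion follows from $\|f\|_{L^p(\Omega)}\le\nu_0+\|f-g\|_p$ and $\delta<2nh$. □

## 7 Concluding remarks

The arbitrarily high orders in [9] depend on having data throughout $M$. On thick subdomains and for $\sigma>2+d/r$, the heat kernel assumptions give the order $2/p+\alpha(1-1/p)$, and no larger order uniformly in the subdomain, see Theorem 1 and Proposition 1. For elliptic operators on the torus and the fixed cube $[0,1]^d$, the best order valid for all coefficients is $2/p$ when $d\ge3$ and $\sigma>2+d/r$, see Theorems 1 and 2. The classical order holds when $d\le2$ or the coefficients are continuous, see Theorem 3.

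The ellipticity constant in Theorem 2 grows as $\gamma\to0$. This is unavoidable, since Theorem 1 with $p=\infty$ forces $\alpha\le\gamma$. We have not determined the best order for a prescribed ellipticity constant, nor whether scalar coefficients suffice for the lower bound.
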